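# A Short Proof of Identifiability for the Functional LiNGAM

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Suzuki (2022) state that, under an invertibility condition, the causal order of two linearly related random functions is identifiable exactly when one of them is non-Gaussian. Their proof rests on the Darmois-Skitovich theorem in Banach spaces. We give a short, self-contained proof in which one identity between expectations yields a differential equation for a scalar characteristic function. The printed statement needs a correction: it can fail even when both regression operators have bounded inverses and the covariance operators are one-to-one. We prove it under a corrected hypothesis, and show that no weaker hypothesis on the regression and covariance operators suffices.

**Keywords:** LiNGAM, random functions, characterization of Gaussian laws

## 1. Introduction

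Causal discovery asks whether observations alone can tell a cause from its effect. For two real variables with a nontrivial linear relation and independent noise, the LiNGAM of Shimizu et al. (2006) gives the answer: they can, unless both variables are Gaussian. Yang and Suzuki (2022, Theorem 6) carry this statement over to random functions in Hilbert spaces. An extended version is Yang et al. (2024).

The difficult direction of their proof is delegated to the Darmois-Skitovich (D-S) theorem (Darmois, 1953; Skitovich, 1953). That theorem was extended to vectors by Ghurye and Olkin (1962), and to Banach spaces by Krakowiak (1975) and Myronyuk (2008). The version closest to the present problem is Myronyuk (2022, Theorem 2.1). It needs no moments, and it treats one-to-one coefficients by a density argument, as we also do. Its proof uses symmetrization, repeated finite differences, and the theorems of Marcinkiewicz and Cramér. The recent account of the finite-dimensional LiNGAM by Forré (2026) also uses finite differences and Marcinkiewicz's theorem.

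Our starting point comes from independent component analysis: independence makes the mixed second derivatives of a log-density or log-characteristic function vanish (Lin, 1998; Yeredor, 2000). Theis (2004) used this to avoid the D-S theorem in finite dimensions; see Gutch and Theis (2012) for independent subspaces. The differential equation we reach is that of Lukacs (1942). Characterizations of Gaussian laws on $\mathbb R^n$ by independence along orthogonal splittings, like our Proposition 2, appear in Courtade (2024). Our step is to let the projections of the two directions of differentiation approach one and the same random variable. Nothing then has to be inverted or diagonalized, and the dimension plays no role.

This paper contributes the following:

- We prove both directions of the identifiability theorem (Theorem 3) from orthogonal projections and basic properties of characteristic functions. The D-S, Cramér and Marcinkiewicz theorems are not used, and the operator equations and eigenvalue argument of the original proof disappear.
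- We recover the statement for one-to-one bounded operators on which the original proof relies (Corollary 4).
- We show that the printed statement is false (Example 7), and that Theorem 3 contains every correct version whose hypotheses concern the regression and covariance operators (Proposition 6).

Section 2 sets up the problem. Section 3 contains the proof and its consequences. Section 4 explains why the correction is needed, and Section 5 concludes.

## 2. Preliminaries

### 2.1 LiNGAM

Let $f_1,f_2$ be zero-mean random functions in real separable Hilbert spaces $H_1,H_2$. We assume $\mathbb E\|f_j\|^2<\infty$. This is the setting of Yang and Suzuki, who use covariance operators in both directions of their proof. Writing $\perp\!\!\!\perp$ for independence, the competing models are

$$f_2=T_{21}f_1+h_2,\qquad f_1\perp\!\!\!\perp h_2, \tag{1}$$

$$f_1=T_{12}f_2+h_2',\qquad f_2\perp\!\!\!\perp h_2', \tag{2}$$

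with linear operators $T_{21},T_{12}$. At least one model is assumed to hold, and the order is *identifiable* if only one does.

The printed theorem says: if either $T_{12}$ or $T_{21}$ is invertible, then the order is identifiable if and only if $f_1$ or $f_2$ is non-Gaussian. There the operators are bounded, and "invertible" is defined to mean one-to-one.

### 2.2 Hilbert Spaces

Let $M,N$ be closed subspaces of a Hilbert space, and let $P_M$ be the orthogonal projection onto $M$. A vector of $M$ is orthogonal to $P_MN$ exactly when it is orthogonal to $N$. Hence

$$P_MN\text{ is dense in }M\iff M\cap N^\perp=\{0\}. \tag{3}$$

### 2.3 Random functions

The *scores* of a random function $f$ are the real random variables $\langle g,f\rangle$, with $g$ nonrandom. As usual, $f$ is *Gaussian* if all its scores are Gaussian, variance zero being allowed. Mean-square limits of its scores are then Gaussian too.

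Let $L_j$ be the closure of the scores of $f_j$ for the inner product $\mathbb E[xy]$. Let $L$ be the closure of $L_1+L_2$, and put $P_j=P_{L_j}$. Orthogonal complements are taken in $L$. Two subspaces are independent if the $\sigma$-fields they generate are.

For a bounded $T_{21}$, the residual $f_2-T_{21}f_1$ is uncorrelated with $f_1$ exactly when

$$\langle g,T_{21}f_1\rangle=P_1\langle g,f_2\rangle\qquad(g\in H_2). \tag{4}$$

Thus the only candidate for $T_{21}f_1$ in (1) is the least-squares linear predictor of $f_2$. This predictor always exists. It is $\sum_k\xi_k\,\mathbb E[\xi_kf_2]$, where the $\xi_k$ are the normalized principal component scores of $f_1$, and the series converges in mean square by Bessel's inequality.

From now on, $T_{21}f_1$ and $T_{12}f_2$ denote the two predictors. When these regression operators are bounded, (1) and (2) have their original meaning. We also admit unbounded ones, since otherwise even a Gaussian model may have no reverse (Example 8).

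By (4), the scores of $h_2=f_2-T_{21}f_1$ are dense in $(I-P_1)L=L_1^\perp$. A random function generates the same $\sigma$-field as its scores, and mean-square limits add only null sets. Therefore

$$(1)\iff L_1\perp\!\!\!\perp L_1^\perp,\qquad\qquad(2)\iff L_2\perp\!\!\!\perp L_2^\perp. \tag{5}$$

## 3. Functional LiNGAM

### 3.1 Identifiability

For real variables $Y=aX+\epsilon$, one has to exclude $\epsilon=0$ and $a=0$. We first state the counterparts of these two conditions.

We call the noise *nondegenerate* if

$$L_1\cap L_2=\{0\}, \tag{6}$$

that is, if no nonzero element of $L_2$ is linearly predictable from $f_1$ without error.

By (4), the action of $T_{21}$ on scores, $\langle g,f_2\rangle\mapsto\langle g,T_{21}f_1\rangle$, extends to the map $P_1:L_2\to L_1$. We call $T_{21}$ *invertible on scores* if this map is one-to-one with dense range, and likewise for $T_{12}$. By (3), this property for either operator is equivalent to

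$$L_1\cap L_2^\perp=L_2\cap L_1^\perp=\{0\}. \tag{7}$$

Together, (6) and (7) say that $L_1,L_2$ are in generic position in the sense of Halmos (1969).

The theorem follows from two statements, one for each direction:

- for Gaussian functions, one independent splitting of $L$ makes every orthogonal splitting independent (Proposition 1);
- two independent splittings in generic position force Gaussianity (Proposition 2).

**Proposition 1** *If $f_1$ and $f_2$ are each Gaussian and $L_1\perp\!\!\!\perp L_1^\perp$, then any two orthogonal subspaces of $L$ are independent.*

*Proof.* Let $x\in L_1$, $y\in L_2$ and $r=y-P_1y$. Since $r\perp\!\!\!\perp P_1y$, the characteristic function of $r$ is the quotient of those of $y$ and $P_1y$, namely $\exp(-t^2\mathbb E[r^2]/2)$. So $x+y=(x+P_1y)+r$ is a sum of independent Gaussian variables. By density, every element of $L$ is Gaussian. For orthogonal $u,v\in L$, this gives $\mathbb E[e^{i(u+v)}]=\mathbb E[e^{iu}]\,\mathbb E[e^{iv}]$, which proves the claim. □

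**Proposition 2** *Let $M,N$ be closed subspaces of $L$ with $M\perp\!\!\!\perp M^\perp$ and $N\perp\!\!\!\perp N^\perp$. If $M\cap N=M\cap N^\perp=\{0\}$, then every $z\in M$ is Gaussian.*

*Proof.* Put $w=e^{itz}$, $\varphi(t)=\mathbb E[w]$ and $\sigma^2=\mathbb E[z^2]$. Take $x\in N$ and $y\in N^\perp$. Splitting $z$ along $N\oplus N^\perp$ gives $w=w_1w_2$ with $(x,w_1)\perp\!\!\!\perp(y,w_2)$. Hence

$$\mathbb E[w]\,\mathbb E[xyw]=\mathbb E[xw]\,\mathbb E[yw], \tag{8}$$

both sides being $\mathbb E[w_1]\,\mathbb E[w_2]\,\mathbb E[xw_1]\,\mathbb E[yw_2]$.

Now write $x=p+u$ and $y=q+v$ with $p,q\in M$ and $u,v\in M^\perp$. The pair $(u,v)$ has mean zero and is independent of $(p,q,w)$. Also $\mathbb E[uv]=-\mathbb E[pq]$, because $\mathbb E[xy]=0$. So (8) becomes

$$\mathbb E[w]\,\big(\mathbb E[pqw]-\mathbb E[pq]\,\mathbb E[w]\big)=\mathbb E[pw]\,\mathbb E[qw]. \tag{9}$$

Here $p\in P_MN$ and $q\in P_MN^\perp$ are arbitrary, and both sets are dense in $M$ by (3). Since $|w|=1$, each term of (9) is mean-square continuous in $(p,q)$. We may therefore set $p=q=z$. As $\varphi'=i\,\mathbb E[zw]$ and $\varphi''=-\mathbb E[z^2w]$, we obtain

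$$\varphi\varphi''-(\varphi')^2=-\sigma^2\varphi^2 .$$

On the largest open interval around $0$ where $\varphi\ne0$, this reads $(\varphi'/\varphi)'=-\sigma^2$. With $\varphi(0)=1$ and $\varphi'(0)=0$, we get $\varphi(t)=e^{-\sigma^2t^2/2}$ there. By continuity $\varphi$ cannot vanish at a finite endpoint, so the interval is $\mathbb R$. □

**Theorem 3** *Let the noise be nondegenerate, and let either $T_{12}$ or $T_{21}$ be invertible on scores. Then the order is identifiable if and only if at least one of $f_1,f_2$ is non-Gaussian.*

*Proof.* Suppose both models hold. By (5), (6) and (7), Proposition 2 applies to $(M,N)=(L_1,L_2)$ and to $(L_2,L_1)$, so $f_1$ and $f_2$ are Gaussian.

Conversely, suppose both are Gaussian and, by symmetry, that (1) holds. Proposition 1 gives $L_2\perp\!\!\!\perp L_2^\perp$, which is (2). □

### 3.2 Conditions on the Operators

The proof is now complete, and we translate it into conditions on $H_1,H_2$. The last line of the proof of Yang and Suzuki invokes the invertibility of three operators. Case (a) below assumes this in their weak sense. Case (b) is their statement for nondegenerate random vectors.

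**Corollary 4** *The conclusion of Theorem 3 holds in each of the following cases.*

*(a) The operators $T_{21}$, $T_{12}$ and $I-T_{12}T_{21}$ are bounded and one-to-one.*

*(b) The spaces are finite-dimensional, (1) holds with nonsingular covariance matrices for $f_1$ and $h_2$, and either $T_{12}$ or $T_{21}$ is an invertible matrix.*

*Proof.* (a) If a bounded operator $A$ on $H_j$ is one-to-one, then $A^*$ has dense range, so the scores of $Af_j$ are dense in $L_j$. By (4), $P_1L_2$ contains the scores of $T_{21}f_1$, and $P_2L_1$ contains those of $T_{12}f_2$. Moreover, $P_1L_2^\perp$ contains

$$P_1\langle g,f_1-T_{12}f_2\rangle=\langle g,(I-T_{12}T_{21})f_1\rangle\qquad(g\in H_1).$$

By (3), the three assumptions give, in order, $L_1\cap L_2^\perp=\{0\}$, $L_2\cap L_1^\perp=\{0\}$ and $L_1\cap L_2=\{0\}$.

(b) The covariance matrix of $f_2$ is also nonsingular. So $g\mapsto\langle g,f_j\rangle$ identifies $H_j$ with $L_j$, and the two maps on scores become $T_{21}^*$ and $T_{12}^*$. This gives (7). If $\langle g,f_2\rangle\in L_1$, then $\langle g,h_2\rangle=0$ by (4), so $g=0$. This gives (6). □

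The printed hypothesis, with nothing added, still settles the order among models whose *noise* is non-Gaussian.

**Corollary 5** *If either $T_{12}$ or $T_{21}$ is bounded and one-to-one, then (1) and (2) cannot hold together with both $h_2$ and $h_2'$ non-Gaussian.*

*Proof.* Suppose both models hold and, by symmetry, that $T_{12}$ is bounded and one-to-one. As above, $L_1^\perp\cap L_2=\{0\}$. Also $L_1^\perp\cap L_2^\perp=\{0\}$ by the definition of $L$. Proposition 2 with $(M,N)=(L_1^\perp,L_2)$ shows that $h_2$ is Gaussian. □

## 4. Counterexamples

This section is not needed for the proof. It first shows that the hypotheses of Theorem 3 lose nothing.

**Proposition 6** *Suppose that (6) or (7) fails. Then some pair $\tilde f_1,\tilde f_2$, not both Gaussian, satisfies both models and has the same covariance, cross-covariance and regression operators as $f_1,f_2$.*

*Proof.* Choose an orthonormal basis $\zeta_0,\zeta_1,\ldots$ of $L$ with $\zeta_0$ in one of the three intersections. In the expansions $f_j=\sum_k\zeta_km_{jk}$, where $m_{jk}=\mathbb E[\zeta_kf_j]$, replace the $\zeta_k$ by independent variables $\tilde\zeta_k$. Take $\tilde\zeta_0$ uniform on $\{-1,1\}$ and the others standard Gaussian. The map $\zeta_k\mapsto\tilde\zeta_k$ is an isometry taking scores to scores, so all second moments are preserved.

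For each $j$, the variable $\tilde\zeta_0$ lies in $\tilde L_j$ or in $\tilde L_j^\perp$. These two spaces are therefore, in some order, $\mathbb R\tilde\zeta_0\oplus V$ and $V'$, where $V,V'$ are orthogonal subspaces of the closed span of $\tilde\zeta_1,\tilde\zeta_2,\ldots$. That span is Gaussian and independent of $\tilde\zeta_0$, so $\tilde L_j\perp\!\!\!\perp\tilde L_j^\perp$. Both models hold by (5). Finally, $\tilde\zeta_0$ belongs to $\tilde L_1$ or $\tilde L_2$, so one of the functions is non-Gaussian. □

**Example 7 (the printed hypothesis is insufficient)** Let $U$ be uniform on $\{-1,1\}$ and let $G,G'$ be standard Gaussian, all independent. The non-Gaussian vectors $f_1=(G,U)$ and $f_2=(G+G',U)$ satisfy both models, with $T_{21}=I$ and $T_{12}=\operatorname{diag}(1/2,1)$. The noise covariance is nonzero, which is all that Yang and Suzuki (2022) require of it.

In infinite dimensions it is not even enough to require bijective operators and strictly positive covariances, as in Yang et al. (2024). Take $H_1=H_2=L^2[0,1]$ and $c(s)=s/2$. Let $W,W'$ be Brownian motions with $U,W,W'$ independent, and put

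$$X(t)=\int_0^t\sqrt{1-c}\,dW,\qquad h_2(t)=\int_0^t\sqrt c\,dW',\qquad f_1=U+X,\qquad f_2=f_1+h_2 .$$

Then (1) holds with $T_{21}=I$. For $g\neq0$, the variance of $\langle g,h_2\rangle$ is $\int_0^1c(s)\big(\int_s^1g\big)^2ds>0$, and similarly for $X$. So the covariance operators of $h_2$ and $f_1$ are one-to-one. Define

$$(T_{12}g)(t)=\Big(1-\frac t2\Big)g(t)+\frac12\int_0^tg(s)\,ds .$$

After division by $1-t/2$, this is the identity plus a Volterra operator with bounded kernel, so it has a bounded inverse. It fixes constant functions, and integration by parts gives

$$h_2'(t)=(f_1-T_{12}f_2)(t)=\int_0^tc\,dX-\int_0^t(1-c)\,dh_2 .$$

The pair $(h_2',\,X+h_2)$ is jointly Gaussian and independent of $U$. Its cross-covariance at times $t,t'$ is

$$\int_0^{\min(t,t')}\{c(1-c)-(1-c)c\}\,ds=0 .$$

Thus $h_2'\perp\!\!\!\perp f_2$, and (2) holds as well. But $U$ is the mean-square limit of $\varepsilon^{-1}\int_0^\varepsilon f_j$ as $\varepsilon\to0$, for $j=1,2$. So $U\in L_1\cap L_2$, and neither function is Gaussian.

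The step of the original proof that fails is the claim that the eigenvalues of $T_{12}T_{21}$ are less than $1$. Here the constant function has eigenvalue $1$.

**Example 8 (the reverse operator can be unbounded)** In $\ell^2$, with basis $\{e_k\}$ and independent standard Gaussian $G_k,G_k'$, let

$$f_1=\sum_{k\ge1} k^{-1}G_ke_k,\qquad f_2=\sum_{k\ge1} k^{-2}(G_k+G_k')e_k .$$

Model (1) holds with the bounded one-to-one operator $T_{21}e_k=e_k/k$. If $f_1-T_{12}f_2$ is uncorrelated with $\langle e_k,f_2\rangle$, then $k^{-3}e_k=2k^{-4}T_{12}e_k$, so $T_{12}e_k=(k/2)e_k$. This Gaussian pair therefore has no reverse model with a bounded operator. For the Gaussian direction of the theorem, one must either assume that the regression operators are bounded or admit unbounded ones. Theorem 3 covers both choices.

## 5. Conclusion

For two random functions with finite second moments, identifiability of the Functional LiNGAM comes down to the identity (8) and the substitution $p=q=z$. The argument is the same for scalars, vectors and functions. The printed hypothesis has to be replaced by (6) and (7), and these conditions describe exactly the covariance structures for which non-Gaussianity is equivalent to identifiability.
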